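# Center Problems With Forbidden Polyhedra and Arbitrarily Many New Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamacher and Schöbel showed how to locate one Euclidean center outside a forbidden polygon. For $p$ centers, with $p$ part of the input, the problem is NP-hard. We prove that it becomes polynomial if the forbidden region contains the existing facilities and is the union of a fixed number $h$ of convex polygons. More generally, a cheapest cover of planar points by equal disks with prescribed centers can be found in polynomial time whenever the points lie in $h$ convex sets whose interiors contain no center. The degree of the polynomial is $(2h)^{O(h)}$. With weighted distances the problem stays polynomial for $h=1$ and is NP-hard for $h=2$.

## 1 Restricted Euclidean p-Center Problems

In the classification used in [HS97], our subject is $p/P/v_i=1,R/l_2/\max$. It asks for

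- $p$ new locations, where $p$ belongs to the input,
- in the feasible part $F=\mathbb R^2\setminus int(R)$ of the plane,
- for existing facilities $\mathcal E=\{Ex_1,\dots,Ex_M\}$ of weight one,
- such that the largest Euclidean distance from an existing facility to its nearest new one is as small as possible.

In other words, we look for
$$\min_{X\subseteq F,\ |X|\le p}\ \max_{q\in\mathcal E}\ \min_{x\in X}|q-x| .$$

For $p=1$, [HS97] gives a finite candidate set and a polynomial algorithm; see [BBL14] for optimal algorithms for constrained 1-centers. The case $p=2$ is treated in [HSG02]. For arbitrary $p$ the problem is NP-hard even without $R$ [MS84], and the known exact bounds have an exponent of order $\sqrt p$ [HLC93, MP15].

One motivation named in [HS97] is that $R$ is the space occupied by the existing facilities. We show that in this situation the exponent can be made independent of $p$. It depends only on the number of convex pieces of $R$.

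Our main result concerns the **covering problem**. Here we are given $\mathcal E$, a finite set $S$ of **sites** with nonnegative costs, and a radius $z$. A **cover** is a set $X\subseteq S$ such that every existing facility is within distance $z$ of $X$. Put $N=M+|S|$.

**Theorem 1.1** *Suppose that $\mathcal E\subseteq K_1\cup\dots\cup K_h$, where the $K_i$ are convex sets whose interiors contain no site. Then a cheapest cover can be found in time $N^{(2h)^{O(h)}}$. The algorithm needs to know $h$, but not the sets $K_i$.*

The sets may overlap, may be arbitrarily large or thin, and may be segments.

**Theorem 1.2** *Let $R\supseteq\mathcal E$ be the union of $h$ convex polygons with $Q$ edges in total. Then $p/P/v_i=1,R/l_2/\max$ can be solved exactly in time $(M+Q)^{(2h)^{O(h)}}$, for every $p$.*

**Theorem 1.3** *Let $R\supseteq \mathcal E$, and let the existing facilities have positive weights $v_i$. The restricted $p$-center problem is polynomial if $R$ is a convex polygon. It is NP-hard if $R$ consists of two disjoint rectangles.*

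The closest earlier results are special cases of $h=1$. Polynomial algorithms are known when a line or a strip separates the points from the sites [AEMN06, LW24], and when $S=\mathcal E$ is in convex position [TW25]. If both sets lie inside a strip, the problem is NP-hard [FL17]. Since single points are convex, some dependence on $h$ is unavoidable unless P = NP. We do not claim that our exponent is best possible.

Two earlier ideas enter the proof. Fixing a few disks per grid cell, so that every other disk matters only on two opposite sides, is due to Li and Jin [LJ15], who used it for an approximation scheme. Recursion over short curves that separate an unknown optimal solution goes back to [HLC93, MP15]. The new part is the proof that convexity forces such curves to have bounded complexity, however many centers there are.

Section 2 establishes this structure, Section 3 turns it into an algorithm, and Section 4 treats weights and further variants.

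## 2 Basic Results for Restricted Euclidean p-Center Problems

In this section $z=1$, $B(x)$ is the closed unit disk around $x$, and $X$ is an inclusion-minimal cover under the assumption of Theorem 1.1. We put $\varepsilon=10^{-3}$. All constants in $O(\cdot)$ are absolute.

**Lemma 2.1** *There is a set $H\subseteq X$ of **hubs**, with $O(1)$ hubs in each unit square, such that the set $\mathcal E'$ of existing facilities not covered by $H$ satisfies:*

1. *$|q-y|\ge1-\varepsilon$ for all $q\in\mathcal E'$ and $y\in X$.*
2. *Each $x\in X\setminus H$ has a unit vector $u_x$, its **axis**, such that every point of $\mathcal E'\cap B(x)$ is within $\varepsilon$ of $x+u_x$ or of $x-u_x$.*

**Proof.** Take a square grid of spacing $\delta=\varepsilon/10$. For every grid point within distance 2 of $X$, put one of its nearest sites of $X$ into $H$. This gives the density bound.

Let $q\in\mathcal E'$ and $y\in X$. The hub of a grid point within $\delta$ of $q$ has distance at most $|q-y|+2\delta$ from $q$. Hence $|q-y|\ge1-2\delta$.

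By minimality, $x\in X\setminus H$ is the only site of $X$ covering some $q_0\in\mathcal E'$. Let $u_x$ be the direction of $q_0-x$, and let $q\in\mathcal E'\cap B(x)$. The vertices of the triangle $xq_0q$, and hence all its points, are strictly closer to $x$ than to any hub. So the triangle contains no grid point. Its inradius is then below $\delta$ and its area below $2\delta$. Thus $q$ is within $5\delta$ of the line $x+\mathbb Ru_x$. Together with $1-2\delta\le|q-x|\le1$ this gives (2). ∎

Sites of $X\setminus H$ are called **ordinary**. An ordinary site $x$ has two **caps** $c=(x,u)$, $u=\pm u_x$. Such a cap *contains* the points of $\mathcal E'\cap B(x)$ within $\varepsilon$ of $x+u$.

Choose an inclusion-minimal family of caps that together contain $\mathcal E'$. Every chosen cap $c$ has a **witness** $q_c\in\mathcal E'$ contained in no other chosen cap. An ordinary site is **one-sided** or **two-sided** according to the number of its chosen caps, which is positive by minimality of $X$. From now on, caps are chosen caps unless stated otherwise.

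A point **prefers** $x$ to $y$ if it is closer to $x$, with ties broken by a fixed order of $X$. The points that prefer $x$ to $y$ form a convex set. Assign each $q\in\mathcal E'$ to the cap containing it whose site it prefers.

For $c=(x,u)$ let $P_c$ be the convex hull of $x$ and the points assigned to $c$. This set has diameter at most 1, lies in $B(x)$ and within $\varepsilon$ of the segment $[x,x+u]$, and satisfies $(a-x)\cdot u\ge0$ for $a\in P_c$. Define the **territory** $T_x$ of each $x\in X$, and a set $S_c$ for each cap $c$, as follows.

- If $x$ is a hub, then $T_x=B(x)$.
- If $x$ is two-sided, then $S_c=P_c$ for both caps, and $T_x$ is the union of these two sets.
- If $x$ is one-sided, then $T_x$ is the convex hull of the points assigned to its cap $c=(x,u)$, and $S_c=\{a\in P_c:(a-x)\cdot u\ge\frac12\}\supseteq T_x$.

Territories are compact and connected. Every existing facility lies in the territory of a site that covers it.

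**Lemma 2.2** *Let $c=(x,u)$ and $c'=(y,v)$ be caps with $x\ne y$.*

1. *If $S_c$ and $S_{c'}$ have distance at most $\frac13$, then all points of $P_c$ prefer $x$ to $y$, and all points of $P_{c'}$ prefer $y$ to $x$.*
2. *Under the same assumption, for $b\in P_c$ and $0\le\lambda\le1$ the point $\lambda x+(1-\lambda)b$ has distance at least $\lambda|x-y|/2$ from $P_{c'}$.*
3. *If $q_c$ is within $\frac13$ of $P_{c'}$, then $|q_c-y|>1$.*

**Proof.** Suppose that a point $q$ assigned to $c$ prefers $y$. Then $q\in B(y)$, and the cap of $y$ containing $q$ was not chosen. So $y$ is one-sided and $q$ is within $\varepsilon$ of $y-v$. Hence $q$ has distance at least $\frac32-\varepsilon$ from $S_{c'}$. But $q$ is within 1 of every point of $S_c$, a contradiction. Convexity and symmetry give (1). Statement (2) follows by measuring distances from the bisector of $x$ and $y$.

In (3), the point $q_c$ is not within $\varepsilon$ of $y-v$. So $q_c\in B(y)$ would put the witness of $c$ into $c'$. ∎

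In particular, ordinary territories are pairwise disjoint, and $S_c$ meets no ordinary territory other than that of its own site.

Let $\tau$ be an absolute constant such that a segment of length at most 1 meets at most $\tau-2$ hub territories. A **hop** is a segment that meets at most $\tau$ territories. Thus any segment of length at most 1 that meets at most two ordinary territories is a hop.

Every point has a neighbourhood meeting at most $\tau$ territories, so every segment can be cut into finitely many hops. The **hop distance** $d(a,b)$ is the least number of hops in a path from $a$ to $b$. Our aim is to bound it for nearby points. We first show that two-sided sites which are close together are aligned.

**Lemma 2.3** *Let $w\le0.01$. Consider at least three two-sided sites within $w$ of a point $x$, with axes within $0.01$ of $\pm u$, and regard $u$ as vertical.*

1. *The bisector of any two of them separates their territories and has slope at most $0.03$ against the vertical.*
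2. *There is a unit vector $u'$ within $0.03$ of $u$ with the following property. For each of the sites except the leftmost and the rightmost, the territory lies within $O(w)$ of the line $x+\mathbb Ru'$, and the two witnesses lie within $O(w)$ of $x+u'$ and $x-u'$.*

**Proof.** Separation follows from Lemma 2.2(1), applied to the two upper and to the two lower caps. The bisector therefore passes within $0.021$ of both $x+u$ and $x-u$, which gives (1). It also passes within $w$ of $x$. In coordinates $(\xi,\zeta)$ centered at $x$, it has the form $\xi=\sigma\zeta+O(w)$.

Let $y$ be a site that is not outermost. Let $\sigma$ and $\sigma'$ belong to its bisectors with any site on its left and any site on its right. Then
$$\sigma\zeta-O(w)\le\xi\le\sigma'\zeta+O(w)\qquad\text{on }T_y .$$
The witnesses of $y$ have $\zeta$ close to $1$ and to $-1$, so $\sigma'=\sigma+O(w)$. Hence all bisectors involving $y$ have the same slope up to $O(w)$, and $T_y$ lies within $O(w)$ of each of them. Any two sites share a bisector, so one direction $u'$ serves for all. Finally, the witnesses have distance $1+O(w)$ from $x$ by Lemma 2.2(3). ∎

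A cap **fits $(x,u)$ within $w$** if its site is within $w$ of $x$ and its witness is within $w$ of $x+u$. Here $x$ is any point and $u$ any unit vector. A **bundle** of width $w$ at $(x,u)$ is a family of such caps whose witnesses have pairwise hop distance more than 20.

Two caps are **linked** if their sites are more than 1 apart and their witnesses are joined by at most four hops that stay within $0.2$ of both witnesses.

The next lemma says that a bundle continues straight ahead. It holds for arbitrarily small widths, which is essential later.

**Lemma 2.4** *There is an absolute constant $C\ge1000$ such that every bundle of width $w\le C^{-2}$ at $(x,u)$ has the following properties.*

1. *All but $C$ of its caps are linked to a cap of a two-sided site.*
2. *Suppose that for each cap $c$ of the bundle a linked cap $c^*$ of a two-sided site is given. Then, with at most $C$ exceptions, $c^*$ fits $(x+2u,-u)$ and the other cap of its site fits $(x+2u,u)$, both within $Cw$.*

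**Proof.** Put the origin at $x+u$, let $u=(0,1)$, and let $U$ be the disk of radius $\frac14$ around the origin. Let $\theta=Aw$, where $A$ is a large absolute constant; $C$ is chosen last. Divide $\partial U$ into four disjoint arcs:

- the *bottom* arc, within angle $\theta/2$ of $-u$;
- the *top* arc, within angle $2\theta$ of $u$;
- the remaining *left* and *right* arcs.

We use the following observation.

> (∗) For any three of the arcs, at most two caps $c$ of the bundle have a connected polygonal subset of $U$ that meets all three arcs and lies within five hops of $q_c$.

Indeed, these subsets are disjoint for different caps. Three of them, together with one vertex outside $U$ for each arc, would give a plane drawing of a $K_{3,3}$ minor.

For a point $b\in P_{c'}\cap U$, its *leg* is the segment from $b$ towards the site of $c'$, up to $\partial U$. All legs used below lie in the corresponding set $S_{c'}$ and are therefore hops. For $c$ in the bundle, the leg of $q_c$ ends in the bottom arc if $A$ is large.

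*Finding a site straight ahead.* Let $e^\pm=(\pm\cos\theta,\sin\theta)$. From $q_c$ walk towards the point $0.01e^+$, and stop on meeting the territory of another ordinary site. Do the same with $0.01e^-$. Each walk is a hop, so each of the two targets is reached from at most one cap. Discard these caps.

Consider the walk for $e=e^\pm$. It stops at a point $b\in P_{c'}$, where $c'$ has site $y$. By Lemma 2.2(3), $|b-y|\le1<|q_c-y|$, and hence $(b-q_c)\cdot(y-q_c)>0$. The walk has direction $e+O(w)$ and stays within $w$ of $[0,0.01e]$. Therefore
$$e\cdot y\ge-O(w),\qquad e\cdot b\ge|b|-2w, \tag{2.1}$$
with constants independent of $A$.

The leg of $b$ ends at a point $a=\lambda y+(1-\lambda)b$ with $0.2\le\lambda\le0.3$. So $e\cdot a\ge-O(w)$. Fix $A$ so large that this forces $a$ into the right or top arc for $e^+$, and into the left or top arc for $e^-$.

Apply (∗) to the bottom, left and right arcs. After discarding two more caps, one of the two legs ends in the top arc. For that leg $e\cdot a=O(w)$, so (2.1) gives $|b|=O(w)$. The leg then has direction $u+O(w)$, and $1-O(w)\le|y-b|\le1$. Thus
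$$b=O(w),\qquad y=u+O(w). \tag{2.2}$$
Call this leg the *top leg* of $c$.

*Proof of (1).* If $y$ is two-sided, the path $q_c,b,q_{c'}$ is a link.

Otherwise follow the top leg for length $0.1$, which leads to a point $0.1u+O(w)$. From there walk towards $0.1u$. For all caps but one, this walk is stopped at a point $b'$ in the territory of an ordinary site $y'\ne y$.

By Lemma 2.1(1), one-sided territories have distance at least $1-3\varepsilon$ from $y$. So $y'$ is two-sided. Lemma 2.2(2) gives $|y'-y|=O(w)$. Hence the cap of $y'$ to which $b'$ belongs has its witness within $3\varepsilon+O(w)$ of the origin. A fourth hop from $b'$ to this witness completes a link.

*Proof of (2).* Let $y^*$ be the site of $c^*$. The given link lies in $U$. Consider the leg of $q_{c^*}$.

If it ended in the bottom arc, Lemma 2.2(2), applied at the end of the leg of $q_c$, would put $y^*$ within $O(w)$ of the site of $c$. This is excluded for linked caps. By (∗), applied to the bottom arc, the top arc and one side arc, it ends in a side arc for at most four of the remaining caps.

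In all other cases it ends in the top arc, within $O(w)$ of the end of the top leg. Lemma 2.2(2) and (2.2) give $y^*=u+O(w)$. Moreover, $P_{c^*}$ contains a point $u/4+O(w)$, so the direction of $c^*$ is within $0.01$ of $-u$.

The sites $y^*$ of different caps $c$ are distinct, because their witnesses are within six hops of $q_c$. Apply Lemma 2.3 to these sites. The points $u/4+O(w)$ in their territories force $u'=u+O(w)$. This proves (2). ∎

So far the sets $K_i$ have not been used. They enter now: a large bundle continues for so long that it revisits one of them, and this traps a site.

**Theorem 2.5** *If $|a-a'|\le1$, then $d(a,a')\le(2h)^{O(h)}$.*

**Proof.** Put
$$L=2h+1,\qquad \Delta=12L+20,\qquad w_0=C^{-L-2},\qquad \Lambda=C^{L+2}.$$
We may assume that $C$ exceeds the constants of Lemma 2.3. Suppose $d(a,a')\ge n(\Delta+5)$. We derive a contradiction for a suitable $n=(2h)^{O(h)}$.

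*Step 1: a bundle.* The segment $[a,a']$ is a path of finitely many hops. So it contains points at hop distance $i(\Delta+5)$ from $a$, for $i=1,\dots,n$. From each of them walk towards $a$ until an ordinary territory is met, and then hop to a witness in that territory. This yields $n$ caps whose witnesses have pairwise hop distance more than $\Delta$. Their sites are within 2 of $a$.

By the pigeonhole principle, $\Omega(nw_0^4)$ of these caps have their sites within $w_0/3$ of each other and their witnesses within $w_0/3$ of each other. By Lemma 2.2(3), each has distance at least $1-w_0/3$ between site and witness. So they form a bundle of width $w_0$ at some $(x,u)$.

*Step 2: strands.* Apply both parts of Lemma 2.4 $L$ times, losing at most $2C$ caps each time. Every surviving cap starts a **strand** of two-sided sites $y^1,\dots,y^L$ with these properties:

- The lower and upper caps of $y^j$ fit $(x+2ju,-u)$ and $(x+2ju,u)$ within $C^jw_0\le\varepsilon$.
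- The upper cap of $y^j$ is linked to the lower cap of $y^{j+1}$.

We call $j$ the *level* of $y^j$. Each level adds at most six hops. Hence witnesses of different strands have hop distance more than $\Delta-12L=20$, as the repeated use of the lemma requires.

For each of the $2L$ witnesses of a strand, record one set $K_i$ containing it. Keep only the strands with the most frequent record; this loses a factor of at most $h^{2L}$. At most $2h$ levels are the first or the last level at which some $K_i$ is recorded. So there is a level $j$ such that each set recorded at level $j$ is also recorded at a lower and at a higher level.

*Step 3: three scales.* Let $Y_0$ be the set of level-$j$ sites of the remaining strands. Regard $u$ as vertical. By Lemma 2.3(1), the difference of any two of these sites has slope at most $0.03$.

For $i=0,1,2$, let $W_i$ be the length of the horizontal range of $Y_i$. Cut this range into $\Lambda$ equal parts, and let $Y_{i+1}$ consist of the sites in a fullest part. Define $W_3$ likewise. Then $W_{i+1}\le W_i/\Lambda$. One outermost site of $Y_i$ has horizontal distance between $W_i/3$ and $W_i$ from all of $Y_3$. Two of the three outermost sites so obtained lie on the same side of $Y_3$, say on the right. Call the nearer one $y_1$ and the farther one $y_2$.

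We choose $n$ so that $|Y_3|\ge CL+3$; a value $n=(2h)^{O(h)}$ suffices. Fix $x'\in Y_3$ and put $w=2W_3>0$. All of $Y_3$ is within $w$ of $x'$, and $w\le1/\Lambda$.

Lemma 2.3 gives a direction $u'$ such that the caps of all but two sites of $Y_3$ fit $(x',\pm u')$ within $Cw$. Apply Lemma 2.4(2) to the links of their strands, level by level, both upwards and downwards. At most $CL$ strands are lost. So some strand has all its witnesses within
$$w^*=C^{L+1}w$$
of the corresponding points $x'+mu'$, $m$ odd.

Use coordinates $(\xi,\zeta)$ with origin $x'$ and vertical direction $u'$. This small rotation changes the abscissae $\xi_1,\xi_2$ of $y_1,y_2$ by a factor less than 2. Therefore
$$\xi_1\ge\Lambda w/12>w^*,\qquad \xi_2\ge\Lambda\xi_1/12>12\,\xi_1 . \tag{2.3}$$

*Step 4: a trapped site.* The bisector of $x'$ and $y_2$ passes through $y_2/2$ and is nearly vertical. Both witnesses of $y_2$ lie on its right, one above and one below $y_2/2$. So one of them, say $q$, has abscissa at least $\xi_2/2$. Its height is within $0.1$ of $1$ or $-1$.

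Let $K_i$ be the set recorded for $q$. By the choice of $j$, it also contains two witnesses $q^-,q^+$ of the strand found in Step 3, one from a lower and one from a higher level. Their abscissae are at most $w^*$ in absolute value. Their heights are at most $-0.9$ and at least $0.9$, respectively.

The site $y_1$ has height at most $2\varepsilon$ in absolute value. The horizontal line through $y_1$ meets $[q^-,q^+]$ at an abscissa of at most $w^*<\xi_1$. It also meets the segment from $q$ to whichever of $q^\pm$ lies on the other side of this line. That intersection point gives weight at least $\frac13$ to $q$. By (2.3), its abscissa is at least $\xi_2/6-w^*>\xi_1$.

Thus $y_1$ lies strictly between two points of $K_i$ on a horizontal line, and $K_i$ has points on both sides of this line. Hence $y_1\in int(K_i)$, a contradiction. ∎

**Theorem 2.6** *There is $k=(2h)^{O(h)}$ such that every point of the plane can be joined to arbitrarily distant points by at most $k$ hops.*

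**Proof.** Replace $K_i$ by the convex hull of $\mathcal E\cap K_i$. Each $x\in X$ covers a point of some $K_i$ and is not interior to $K_i$. So all territories lie within distance 2 of $\bigcup\partial K_i$.

By Lemma A.1 in the Appendix, every point is joined to infinity by $O(h^4)$ segments, each of which has length at most 1 or meets no territory. Segments of the second kind are hops. Theorem 2.5 handles those of the first kind. ∎

## 3 Polynomial Algorithm for Restricted Euclidean p-Center Problems

The algorithm does not know the territories. It runs over all sets of existing facilities that have a short description.

For $Y\subseteq S$ let $\mathcal E(Y)$ be the set of existing facilities covered by $Y$. For an integer $t$, let $\mathcal F_t$ consist of the sets
$$\bigl(\mathcal E\cap(G_1\cup\dots\cup G_t)\bigr)\setminus\mathcal E(Y),\qquad |Y|\le t,$$
where each $G_i$ is an intersection of three half-planes. Half-planes cut only $O(M^2)$ different subsets from $\mathcal E$. So $\mathcal F_t$ can be listed in time $N^{O(t)}$.

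**Algorithm for the covering problem**

**Input:** $\mathcal E$, $S$ with costs, the sets $\mathcal E(\{s\})$, an integer $t$
**Output:** a cover, if one is found

1. List $\mathcal F_t$. Put $f_0(\emptyset)=0$ and $f_0(A)=\infty$ for $A\neq\emptyset$.
2. **For** $j=1,\dots,J:=\lfloor\log_2M\rfloor+1$ and **all** $A\in\mathcal F_t$, compute
$$f_j(A)=\min\Bigl\{\mathrm{cost}(Y)+\sum_{i=1}^tf_{j-1}(A_i)\ :\ |Y|\le t,\ A_i\in\mathcal F_t,\ A\subseteq\mathcal E(Y)\cup\bigcup_iA_i\Bigr\}.$$
3. Trace back $f_J(\mathcal E)$ and **output** the union of the sets $Y$ that were used.

The running time is $N^{O(t^2)}$. If $f_J(\mathcal E)$ is finite, the output is a cover of cost at most $f_J(\mathcal E)$. It remains to show that a bounded $t$ gives the optimum. We do so under the following assumption, which does not refer to disks.

> **(T)** The sites $x$ of a cover $X$ have compact connected territories $T_x$. Each existing facility lies in the territory of a site that covers it. Every point can be joined to arbitrarily distant points by at most $k$ hops, a hop being a segment that meets at most $\tau$ territories.

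Fix a closed square $\Phi$ containing all territories in its interior. Its sides are hops. The next lemma is an analogue of the separator theorem for planar graphs of small radius [LT79]. Since hop paths may cross, we use a winding number argument of Sperner type.

**Lemma 3.1** *Assume (T). For every finite weighted set of points in $\Phi$ there are at most $3k+15$ hops in $\Phi$ such that no component of their complement has more than half of the total weight.*

**Proof.** Suppose that every such complement has a *heavy* component, one with more than half of the weight.

Each point lies on a hop, so it has a neighbourhood meeting at most $\tau$ territories. We can therefore triangulate $\Phi$ so finely that all edges are hops and all weighted points are vertices.

Join a fixed corner of $\Phi$ to each vertex $v$ by a path $\Pi_v$ of at most $k+4$ hops in $\Phi$. For $v\in\partial\Phi$, let this path run counterclockwise along $\partial\Phi$. For an oriented edge $e=vv'$, consider the closed curve formed by $\Pi_v$, $e$ and the reverse of $\Pi_{v'}$. Let $\omega(e)$ be its winding number around the heavy component of its complement.

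The three curves of a triangle add up to the boundary of the triangle. The heavy component of the complement of their union lies in the heavy component of each single curve. It also lies outside the triangle, whose interior has no weight. Hence $\omega$ sums to zero around every triangle, and therefore around $\partial\Phi$.

On $\partial\Phi$, however, the curves of all edges but one retrace themselves and contribute 0. The remaining curve is $\partial\Phi$ and contributes 1. This is a contradiction. ∎

**Theorem 3.2** *Assume (T). For a suitable $t=(k+\tau)^{O(1)}$, the algorithm returns a cover of cost at most $\mathrm{cost}(X)$.*

**Proof.** A **room** is a bounded face of a plane graph in $\Phi$ that has at most $m$ edges, all of them hops. The number $m$ is fixed below. We first show that rooms can be split into rooms. The count is a weak form of the combination lemma of [EGS90].

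Let $\Omega$ be a room, defined by the graph $\Gamma$. Give each vertex of $\Gamma$ its degree as weight. By a bounded number of applications of Lemma 3.1, there is a union $\Sigma$ of $O(k)$ hops such that each component of its complement contains

- at most one eighth of this weight, and
- at most half of the points of $\mathcal E\cap\Omega$.

As a plane graph, $\Sigma$ has at most $\sigma=O(k^2)$ *cells*, by which we mean vertices and open edges. Put $m=16\sigma^2$.

Let $\Omega'$ be a component of $\Omega\setminus\Sigma$. It is a face of the overlay of $\Gamma$ and $\Sigma$. Consider the edges of the overlay that bound $\Omega'$ and are not contained in $\Sigma$. Their relative interiors lie in the component of the complement of $\Sigma$ that contains $\Omega'$. So at most $2m/8$ of them have an end outside $\Sigma$.

Each of the others joins two different cells of $\Sigma$. At most two join the same pair of cells, since three of them would form a $K_{3,3}$ minor with the two cells and $\Omega'$. So there are at most $\sigma^2$ of these.

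Take all edges just counted, together with $\Sigma$ subdivided at their ends. This graph has $\Omega'$ as a face and has at most $\sigma+3(m/4+\sigma^2)\le m$ edges. Thus $\Omega'$ is a room.

For a room $\Omega$, let $Y_\Omega$ be the set of sites of $X$ whose territories meet $\partial\Omega$. Let $I_\Omega$ be the set of those whose territories lie in $\Omega$. Put
$$A_\Omega=(\mathcal E\cap\Omega)\setminus\mathcal E(Y_\Omega).$$
We have $|Y_\Omega|\le m\tau$. The closure of $\Omega$ is a union of $O(m)$ triangles, and the existing facilities on $\partial\Omega$ are covered by $Y_\Omega$. So $A_\Omega\in\mathcal F_t$ for a suitable $t=(k+\tau)^{O(1)}$. We take $t$ large enough to bound also the number of components of $\Omega\setminus\Sigma$ and the number of territories meeting $\Sigma$.

We claim that
$$f_j(A_\Omega)\le\mathrm{cost}(I_\Omega)\qquad\text{whenever }|\mathcal E\cap\Omega|<2^j .$$
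This is clear for $j=0$. For $j>0$, split $\Omega$ into rooms $\Omega_i$ as above. Let $Y$ consist of the sites of $I_\Omega$ whose territories meet $\Sigma$.

Territories are connected, so a territory that meets $\Sigma\cap\Omega$ belongs to a site of $Y_\Omega\cup Y$. Hence $Y_{\Omega_i}\subseteq Y_\Omega\cup Y$, and the existing facilities on $\Sigma\cap\Omega$ are covered by $Y_\Omega\cup Y$. It follows that
$$A_\Omega\subseteq\mathcal E(Y)\cup\bigcup_iA_{\Omega_i}.$$
The sets $Y$ and $I_{\Omega_i}$ are pairwise disjoint subsets of $I_\Omega$. The claim follows by induction.

For $\Omega=int(\Phi)$ we have $A_\Omega=\mathcal E$ and $I_\Omega=X$, which proves the theorem. ∎

**Proof of Theorem 1.1.** The case $z=0$ is trivial, so scale to $z=1$. Some cheapest cover is inclusion-minimal. By Theorem 2.6 it satisfies (T) with $\tau=O(1)$ and $k=(2h)^{O(h)}$. Apply Theorem 3.2. ∎

**Proof of Theorem 1.2.** In an optimal solution we may assume that each new facility is an optimal restricted 1-center of the existing facilities it serves. As in [HS97], such a point belongs to the following list:

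- the center of the smallest disk enclosing at most three existing facilities;
- a vertex of $R$;
- the projection of an existing facility onto an edge of $R$;
- an isolated intersection of an edge of $R$ with the bisector of two existing facilities.

Indeed, an optimum off $\partial R$ is a local, hence global, minimum of a convex function. At an optimum inside an edge, consider the squared distances to the farthest facilities. Either they all have derivative zero along the edge, or two of them have different derivatives.

Let $S$ consist of the feasible points of the list, each with cost 1. Then $|S|=(M+Q)^{O(1)}$, and no site is interior to one of the $h$ polygons. The optimal radius is one of the distances between $S$ and $\mathcal E$. For each of these distances, Theorem 1.1 decides whether $p$ sites suffice. ∎

## 4 Extensions

### 4.1 Weights $v_i\ne1$

With weights, a site covers $Ex_i$ at level $z$ if it is within distance $z/v_i$ of $Ex_i$. We prove the two halves of Theorem 1.3.

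**One convex polygon.** Let $X$ be an inclusion-minimal cover outside $int(R)$. Let $T_x$ be the convex hull of the existing facilities that prefer $x$ to all other sites of $X$. Each of these facilities is covered by $x$.

The segment from any point to its preferred site $x$ meets no territory except $T_x$. From $x$ there is a ray that meets $R$ in at most the point $x$. So (T) holds with $k=2$ and $\tau=1$. By Theorem 3.2, the weighted covering problem is polynomial.

Projection onto $R$ does not increase any distance to $\mathcal E$, so the new facilities may be taken on $\partial R$. By the derivative argument above, it suffices to use vertices, projections, and isolated intersections of edges with the curves $v_i|x-Ex_i|=v_j|x-Ex_j|$. These are polynomially many points, with coordinates of algebraic degree at most two. Trying all weighted distances as values of $z$ solves the problem. ∎

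**Two rectangles.** We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [BK12]. The variables are $1,\dots,n$. Each clause has at most three literals, all positive or all negative. Two clauses of the same sign never interleave: there are no $i<j<i'<j'$ with $i,i'$ in one of them and $j,j'$ in the other. After unit propagation, each clause has two or three variables.

Call $a<b$ a *chord* if $a$ and $b$ occur in a common positive clause. Put
$$\gamma^+(i)=n^4+i^2-\sum_{\text{chords }a<b}\max\{0,(i-a)(b-i)\}.$$
Then $1\le\gamma^+(i)\le2n^4$.

For a positive clause $D$, define
$$\pi_D(\xi)=n^4+\xi^2-\sum_{\text{chords }a<b}\kappa_{ab}(\xi-a)(b-\xi).$$
Here $\kappa_{ab}=1$ if $D$ has a variable strictly between $a$ and $b$, $\kappa_{ab}=\frac12$ if $D=\{a,b\}$, and $\kappa_{ab}=0$ otherwise. The leading coefficient of $\pi_D$ is at least 1.

Each term of this sum is at most the corresponding term in $\gamma^+$. Since clauses do not interleave, equality holds at the variables of $D$. At any other variable, one of the chords of $D$ gives a difference of at least $\frac12$. Hence
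$$\pi_D(i)=\gamma^+(i)\ \ (i\in D),\qquad \pi_D(i)\ge\gamma^+(i)+\tfrac12\ \ (i\notin D).$$
Define $\gamma^-$ and $\pi_D$ for the negative clauses in the same way.

Let $\eta=n^{-\beta}$ for a large constant $\beta$, and put $\rho=2n^4\eta$. For variable $i$ take two disks: one with center $(i,-\rho)$ and radius $\rho+\eta\gamma^+(i)$, and one with center $(i,\rho)$ and radius $\rho+\eta\gamma^-(i)$. Their intersection $Z_i$ contains $(i,\eta\gamma^+(i))$ and $(i,-\eta\gamma^-(i))$. It satisfies
$$|\xi-i|\le2\rho,\qquad -\eta\gamma^-(i)\le\zeta\le\eta\gamma^+(i)\qquad\text{for }(\xi,\zeta)\in Z_i .$$

For a positive clause $D$ take the osculating disk at the vertex of the parabola $\zeta=\eta(\pi_D(\xi)-\frac14)$. Over $[0,n+1]$ its lower boundary differs from the parabola by at most $\eta^3n^{O(1)}$. A horizontal shift by $2\rho$ changes the parabola by at most $\eta^2n^{O(1)}$.

For large $\beta$, this disk therefore contains $(i,\eta\gamma^+(i))$ for all $i\in D$. Moreover, any of its points in $Z_i$ has $\zeta\ge\eta(\pi_D(i)-\frac13)$, which forces $i\in D$ and $\zeta>0$. Its center lies above height $\rho$. For negative clauses use the mirror image.

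The existing facilities are the centers of all these disks, and their weights are the reciprocal radii. Let $R$ consist of two rectangles containing them, one in $\zeta\ge\rho$ and one in $\zeta\le-\rho$. Let $p=n$. All data are rational and of polynomial length.

A solution of value at most 1 must meet every disk. Disks of different variables are disjoint, so it has exactly one point in each $Z_i$. The signs of the heights of these points give a satisfying assignment. Conversely, a satisfying assignment yields a feasible solution of value at most 1, using the points $(i,\pm\eta\gamma^\pm(i))$. ∎

### 4.2 Non-convex polyhedra as restricting set

Suppose that $R\supseteq\mathcal E$ is a disjoint union of $K$ simple polygons with $r$ reflex vertices in total. Cutting along the bisectors of the reflex angles divides $R$ into at most $K+r$ convex polygons. Theorem 1.2 therefore applies with $h=K+r$. Reflex vertices are among the inner extreme points of [HS97]. So the problem is polynomial for all $p$ when the numbers of polygons and of inner extreme points are fixed.

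Existing facilities outside $R$ can be admitted if they lie on a fixed number of lines. A line has empty interior, so it may be added to the sets $K_i$ of Theorem 1.1.

### 4.3 Demand throughout the restricting set

Now let every point of $R$ require service, where $R$ is the union of a fixed number of convex polygons.

**Theorem 4.1** *For every $\eta\in(0,1)$, one can compute $p$ feasible locations whose covering radius for $R$ is at most $1+\eta$ times the optimum $z^R$, in time polynomial in $p$, $Q$ and $1/\eta$.*

**Proof.** A convex polygon of diameter $\ell$ that is covered by $p$ disks of radius $z^R$ satisfies $\ell\le2pz^R$. In each polygon choose $O(p^2/\eta^2)$ points such that the whole polygon is within $\eta\ell/(2p)\le\eta z^R$ of them. Solve the problem for these points by Theorem 1.2. Its value is at most $z^R$, so its solution covers $R$ with radius $(1+\eta)z^R$. ∎

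For one convex polygon this is the problem of covering the polygon by $p$ equal disks centered on its boundary. The earlier approximation ratios are $1.8841$ [DX14] and, for $p\ge7$, $1+7/p+O(\eta)$ [BJD20].

## APPENDIX

**Lemma A.1** *Let $K_1,\dots,K_h$ be convex polygons, possibly degenerate. Every point is the start of a polygonal path that ends in a ray and consists of $O(h^4)$ pieces. Each piece is straight, and either has length at most 1 or has distance more than 2 from $\bigcup\partial K_i$.*

**Proof.** Put $\alpha=1/(4h)$. Cut each boundary into $O(h)$ arcs such that the edge directions within an arc lie in an interval of length $\alpha$. Draw horizontal lines through the starting point and through the highest and lowest points of all arcs. They bound $O(h^2)$ slabs. An arc that meets an open slab crosses it completely. By convexity, at most $2h$ arcs do so.

Consider $2h+1$ upward directions, equally spaced between $\pi/4$ and $3\pi/4$. Their spacing exceeds $3\alpha$. So each arc has, modulo $\pi$, its direction interval within angle $\alpha$ of at most one of them. In each slab we can therefore choose a direction that keeps an angle of at least $\alpha$ from the intervals of all arcs crossing the slab. Traverse the slab by a segment in this direction.

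Along each crossing arc, the signed distance from the line of this segment changes monotonically, at a rate of at least $\sin\alpha$. Hence the points of the segment within distance 2 of the arc lie in an interval of length $O(h)$. All other arcs come within distance 2 only of the first and last three units of the segment. So the segment splits into $O(h^2)$ pieces as required.

Above the last slab, continue vertically. ∎
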